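# Characterizing Strict Positivity of Loss Path Kernels through Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradient flow, the loss of a neural network is a general kernel machine whose kernel, the loss path kernel, integrates inner products of loss gradients along the training path. For a network with $p$ parameters the integrand has rank at most $p$, and the integral was only known to be positive semi-definite. We determine when it is strictly positive definite for softplus networks of any depth and widths, trained with the logistic loss for any positive time from almost any initialization. With two or more hidden layers, this happens if and only if the rank of the training inputs plus the width of the first layer is at least the input dimension. With one hidden layer, it happens if and only if the inputs affinely span at least a hyperplane. The result covers every labeling of every set of at least three distinct inputs with no inner product equal to $-1$. The proof rests on a theorem about the conservation laws of gradient flow on a single fixed dataset, which applies to general architectures. We also show that for short training times $T$ the spectrum splits into equally large bands of orders $T,T^3,T^5,\dots$, and that mini-batching raises the threshold for strict positivity.

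## 1 Introduction

Much of deep learning theory describes a trained neural network (NN) through a kernel. A basic question about any kernel is whether it is strictly positive definite, meaning that its Gram matrix is invertible on every finite set of distinct points. This decides whether its kernel machines can fit arbitrary values and whether their expansions are unique. The neural tangent kernel (NTK) has this property at infinite width [14, 5]. It never has it at finite width, since its rank is at most the number $p$ of parameters.

Chen et al. [7] gave a kernel description that is exact at finite width. The decrease of the loss at any point is the average, over the training set, of a *loss path kernel* (LPK). They proved that the LPK is positive semi-definite and used it to bound the generalization gap. The LPK is an integral of kernels of rank at most $p$, so it may be far richer than any one of them. This suggests a question:

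> *Is the loss path kernel of a finite network strictly positive definite?*

The difficulty lies in the order of the quantifiers. The training path is a single curve in $\mathbb R^p$. The points on which the kernel might degenerate can be chosen after this curve is known, and there can be arbitrarily many of them. Counting dimensions therefore cannot decide the question.

We answer it by proving that the training path satisfies no equation built from elementary functions, in a sense made precise below, apart from those forced by the span of the inputs. Table 1 compares the result with earlier work. Our contributions are:

- In Sec. 4.1, we show that for a broad class of architectures, an elementary quantity conserved on one dataset is conserved by each of its examples separately. This identifies the null space of the LPK.
- In Sec. 4.2, we give a necessary and sufficient condition for strict positivity for softplus networks. In Sec. 4.3, we find the order of every eigenvalue at short training times.
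- In Sec. 5 and 6, we treat stochastic gradient flow, kernels computed from finitely many checkpoints, and exact trajectory matching.

Table 1: Positivity results for kernels of NNs.

| | Infinite-width NTK [14, 5] | Finite-width NTK [4] | LPK [7, 8] | **LPK, this paper** |
|---|---|---|---|---|
| Parameters | Infinitely many | More than the number of points | Any number | **Any number** |
| Point sets | All | One random sample | All | **All** |
| Conclusion | Strictly positive | Invertible Gram matrix | Semi-definite | **Exact criterion for strict positivity** |

## 2 Related Work

**Path kernels.** Domingos [10] integrated the NTK along the training path, and Bell et al. [2] gave an exact version for discrete steps. The LPK was introduced in [7] and combined with stability arguments in [8]. Guo et al. [13] and Litman & Guo [18] relate generalization to the null spaces of operators built along the trajectory. To our knowledge, strict positivity has not been established for any path kernel of a finite network.

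**Conservation laws.** Marcotte et al. [19] use Lie brackets of per-example gradients to characterize the quantities conserved for *all* datasets. Later work treats invariant manifolds [24], symmetric data [12] and non-homogeneous activations [3]. We need to control the laws of *one* dataset, where there is a single vector field and hence no bracket to take. Theorem 1 reduces this problem to the one where brackets apply.

**Identifiability from a trajectory.** First integrals are a known obstruction to identifying a differential equation from one solution [20, 21]. Shumaylov et al. [21] obtain identifiability from chaotic or spiraling long-time behavior. We make no assumption on long-time behavior. In machine learning, the question underlies trajectory matching [6] and data forging [23]. Exact matching can be achieved for quadratic objectives [17], while the gradient of a single example cannot be forged in fully connected NNs [23].

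**Techniques.** Expanding a first integral in a large parameter and using non-resonance goes back to Poincaré. Our large parameter is the lazy scaling of Chizat et al. [9]. Appendix A.2 uses the classical Kolchin–Ostrowski argument [16], and the use of complex singularities of activations follows Fefferman [11]. Theorem 4 resembles the flat limit of kernel matrices [1], and Corollary 1 uses the dimension count of Sontag [22].

## 3 Loss Path Kernel and Its Null Space

### 3.1 Preliminaries

Let $\mathcal Z=\mathbb R^d\times\{0,1\}$, and let $\mathcal S=\{z_i=(x_i,y_i)\}_{i=1}^n$ be the training set. Write $\sigma(h)=\log(1+e^h)$. The logistic loss of a model $f(w,x)$ with parameters $w\in\mathbb R^p$ is
$$\ell(w,z)=\sigma(f(w,x))-yf(w,x).$$
For a finitely supported signed measure $\nu$ on $\mathcal Z$, put $L_\nu(w)=\sum_z\nu(z)\ell(w,z)$. The empirical measure $\nu_{\mathcal S}$ gives the training loss $L_{\mathcal S}$. Gradient flow is
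$$\frac{dw_t}{dt}=-\nabla L_{\mathcal S}(w_t).\tag{1}$$
All our models are real analytic in $w$, so $w_t$ is analytic in $t$. It exists for all $t\ge0$ because $\|w_t-w_0\|^2\le tL_{\mathcal S}(w_0)$. "Almost every" refers to Lebesgue measure.

### 3.2 Loss Path Kernel

**Definition 1** (Chen et al. [7]). The loss tangent kernel is $\bar{\mathsf K}(w;z,z')=\langle\nabla\ell(w,z),\nabla\ell(w,z')\rangle$. The LPK is $\mathsf K_T(z,z')=\int_0^T\bar{\mathsf K}(w_t;z,z')\,dt$.

Their equivalence states that $\ell(w_T,z)=\ell(w_0,z)-\frac1n\sum_i\mathsf K_T(z,z_i)$. By definition,
$$\sum_{z,z'}\nu(z)\nu(z')\mathsf K_T(z,z')=\int_0^T\|\nabla L_\nu(w_t)\|^2\,dt.\tag{2}$$
We call a finitely supported $\nu$ *null* if (2) vanishes. The LPK is *strictly positive definite* if the only null measure is zero.

### 3.3 Elementary Models and Softplus Networks

Write $w=(\theta,a)$, where $a$ is the last layer. Let $\mathcal A$ be the smallest ring of functions of $\theta$ that contains the real constants and the coordinates and is closed under $\exp$, $\operatorname{erf}$, and logarithms of everywhere positive functions. Its elements are analytic, and it is closed under differentiation.

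**Definition 2** (Elementary model). A model is *elementary* if $f(w,x)=\langle a,\varphi(\theta,x)\rangle$ and, for every $x$, the entries of $\varphi(\cdot,x)$ lie in $\mathcal A$.

This includes fully connected, convolutional, residual and attention networks with tanh, sigmoid, softplus, SiLU or GELU activations. Let $\mathcal R$ be the ring of finite sums
$$\sum_\psi P_\psi(\theta,a)\,e^{\langle a,\psi(\theta)\rangle},$$
where $P_\psi\in\mathcal A[a]$ and the entries of $\psi$ lie in $\mathcal A$. Let $\mathcal F$ be its field of fractions.

**Definition 3** (Softplus network). A softplus network of depth $L\ge2$ and hidden widths $d_1,\dots,d_{L-1}\ge1$ is given by
$$s^0=x,\qquad h^l=W^ls^{l-1}+b^l,\qquad s^l=\sigma(h^l),\qquad f=h^L\in\mathbb R.$$
All weights and biases are trained, and $a=(W^L,b^L)$.

The gradient flow experiments of [7] also use a softplus activation and the logistic loss.

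## 4 Gradient Flow

We first treat general elementary models, then specialize to softplus networks. The proofs are in Appendix A.

### 4.1 Conservation Laws and the Null Space

Define the per-example derivations and the hidden-layer part of the NTK by
$$V_iG=\langle\nabla f(\cdot,x_i),\nabla G\rangle,\qquad \Theta_{ik}(w)=\langle\nabla_\theta f(w,x_i),\nabla_\theta f(w,x_k)\rangle.$$

**Assumption 1.** We have $n\ge3$, and the functions $\Theta_{ik}$, $i\le k$, are linearly independent over $\mathbb Q$.

This is a condition on functions of $w$. It does not require the matrix $\Theta(w)$ to be invertible, and it allows $n>p$.

**Theorem 1** (Conservation laws of one dataset). *Consider an elementary model satisfying Assumption 1. If $I\in\mathcal F$ and $\langle\nabla L_{\mathcal S},\nabla I\rangle=0$, then $V_iI=0$ for every $i$.*

Thus a law in $\mathcal F$ that holds for one labeling of the inputs holds for every labeling, weighting and loss. Some restriction on $I$ is necessary, since any flow has $p-1$ local analytic first integrals near a regular point.

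**Assumption 2.** The only elements of $\mathcal F$ annihilated by all of $V_1,\dots,V_n$ are the constants.

**Theorem 2** (Null space of the LPK). *Consider an elementary model satisfying Assumptions 1 and 2. For almost every $w_0$ and every $T>0$, no nonzero element of $\mathcal R$ vanishes on $\{w_t:0\le t\le T\}$. In particular, $\nu$ is null if and only if $L_\nu$ is constant on $\mathbb R^p$.*

### 4.2 Strict Positivity

Call $\mathcal S$ *admissible* if $n\ge3$, the inputs are distinct, and $\langle x_i,x_k\rangle\ne-1$ for all $i,k$. The last condition always holds for nonnegative inputs such as images, and it holds almost surely for inputs drawn from a density. The labels are arbitrary. Put
$$\tilde x=(x,1),\qquad U=\operatorname{span}\{\tilde x_i\},\qquad r=\dim\operatorname{span}\{x_i\},\qquad\tilde r=\dim U.$$

For a softplus network, let $\mathcal V\subseteq\mathbb R^p$ be the subspace on which every row of $(W^1,b^1)$ lies in $U$. Each $f(w,x_i)$ depends only on the orthogonal projection of $w$ onto $\mathcal V$. Hence the path stays in $\mathcal O=w_0+\mathcal V$.

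**Proposition 1.** *For admissible $\mathcal S$, a softplus network restricted to $\mathcal V$, in orthonormal coordinates, satisfies Assumptions 1 and 2.*

This leads to our main result.

**Theorem 3** (Strict positivity). *Fix a softplus network and an admissible $\mathcal S$. For almost every $w_0$ and every $T>0$, a measure $\nu$ is null if and only if $\nabla L_\nu=0$ on $\mathcal O$. Moreover:*

1. *If $L\ge3$, then $\mathsf K_T$ is strictly positive definite on $\mathcal Z$ if and only if $r+d_1\ge d$.*
2. *If $L=2$, then $\mathsf K_T$ is strictly positive definite on $\mathcal Z$ if and only if $\tilde r\ge d$.*

We note four points.

- If the inputs span $\mathbb R^d$, a single hidden neuron and an arbitrarily short run already give an invertible Gram matrix on every finite subset of $\mathcal Z$.
- For inputs drawn from a density, the thresholds are $n+d_1\ge d$ and $n\ge d$. Width can make up for missing data only when there is a second hidden layer.
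- The null space depends neither on the labels nor on $T$.
- The activation matters. For ReLU, $\nabla f(w_t,x)$ is affine in $x$ on any ball where the activation pattern is constant during $[0,T]$. A second difference in $x$, taken with opposite signs on the two labels, is then null.

### 4.3 Spectrum

The next result measures how quickly the LPK leaves finite rank. Let $p_*\le p$ be the generic rank of the NTK, that is, the largest dimension over $w$ of the span of the functions $x\mapsto\partial_jf(w,x)$.

**Theorem 4** (Spectral bands). *Let $f=\langle a,\varphi(\theta,x)\rangle$, where $\varphi$ is jointly real analytic and depends on $x$, and suppose that $L_{\mathcal S}$ is not constant. Let $\mu$ be a compactly supported distribution on $\mathcal Z$ whose input marginal has a density. For almost every $w_0$ and every $j\ge1$, the $j$-th largest eigenvalue of the integral operator of $\mathsf K_T$ on $L^2(\mu)$ satisfies*
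$$\lambda_j(T)\asymp T^{\,2\lceil j/p_*\rceil-1}\qquad\text{as }T\to0,$$
*with constants independent of $T$. In particular, $\mathsf K_T$ has infinite rank for every $T>0$.*

The first band corresponds to the loss tangent kernel at initialization. Each further time derivative contributes exactly $p_*$ new features. The theorem needs neither Assumption 1 nor Assumption 2.

## 5 Stochastic Gradient Flow

As in [7], fix batches $\mathcal S_0,\dots,\mathcal S_{T-1}$ before training, and run gradient flow on $\mathcal S_t$ during $[t,t+1]$. The LPK is then the sum of the kernels $\mathsf K_{t,t+1}$ of these intervals. Let $r_t$ be the rank of the inputs in $\mathcal S_t$.

**Theorem 5.** *Fix a softplus network with $L\ge3$, and suppose that every batch is admissible. For almost every $w_0$, the kernel $\mathsf K_T$ is strictly positive definite if and only if $\max_tr_t+d_1\ge d$.*

For inputs drawn from a density and batch size $m\ge3$, the threshold becomes $m+d_1\ge d$. Below it, no finite number of epochs gives strict positivity, even when the full training set spans $\mathbb R^d$.

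## 6 Use Cases

### 6.1 Finitely Many Checkpoints

In practice the LPK is computed by quadrature [7]. Strict positivity passes to such sums, uniformly over all point sets of a given size.

**Corollary 1.** *In the setting of Theorem 3, suppose that $\mathsf K_T$ is strictly positive definite, and let $M\ge N(d+1)$. For almost every $(t_1,\dots,t_M)\in(0,T)^M$, the kernel $\sum_j\bar{\mathsf K}(w_{t_j};\cdot,\cdot)$ has an invertible Gram matrix on every set of $N$ distinct points of $\mathcal Z$.*

At least $N/p$ checkpoints are needed, so for a fixed network the linear dependence on $N$ is optimal.

### 6.2 Exact Trajectory Matching

A *weighted dataset* is a finitely supported probability measure $\nu'$ on $\mathcal Z$. It *matches* $\mathcal S$ if gradient flow on $L_{\nu'}$ from $w_0$ coincides with (1) on $[0,T]$. By uniqueness of solutions, this happens exactly when $\nu'-\nu_{\mathcal S}$ is null.

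**Corollary 2.** *Fix a softplus network and an admissible $\mathcal S$. For almost every $w_0$ and every $T>0$:*

1. *No other weighted dataset with at most $n$ points matches $\mathcal S$.*
2. *Some other weighted dataset matches $\mathcal S$ if and only if $r+d_1<d$.*

These statements concern exact matching. By Theorem 4 the later eigenvalues are very small for short runs, so the corollary gives no robustness to noise.

## 7 Conclusion and Future Work

Integration along the training path turns a kernel of finite rank into one of infinite rank. For softplus networks we found exactly when the result is strictly positive definite, and the criterion involves only the span of the inputs, the first-layer width and the depth.

Several questions remain open. We verified Assumptions 1 and 2 only for softplus networks. Theorem 1 uses the exponentials in the logistic loss, so the square loss needs another argument. Finally, our null measures are finitely supported, and we do not know whether the LPK also separates all compactly supported measures.

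# Appendices

## A Complete Proofs for Gradient Flow

### A.1 Proof of Theorem 1

Put $g_i=(1-2y_i)f(\cdot,x_i)$, so that $\ell(\cdot,z_i)=\sigma(g_i)$. In A.1 and A.2 we define $V_i$ and $\Theta_{ik}$ using $g_i$ in place of $f(\cdot,x_i)$, which only changes signs. Set
$$u_i=e^{g_i},\qquad q_i=\frac{u_i}{1+u_i},\qquad D=\sum_iq_iV_i.$$
Then $DG=n\langle\nabla L_{\mathcal S},\nabla G\rangle$.

Let $\mathcal E$ be the field of fractions of $\mathcal A[a]$. Distinct exponentials $e^{\langle a,\psi\rangle}$ are linearly independent over $\mathcal E$. Indeed, for generic fixed $\theta$ their frequencies $\psi(\theta)$ are distinct, and such exponentials are independent over the polynomials in $a$. Also, the $g_i$ are independent over $\mathbb Q$, since $\sum_k\alpha_kg_k=0$ implies $\sum_k\alpha_k\Theta_{1k}=0$. We may therefore treat $u_1,\dots,u_n$ as independent variables over $\mathcal E$.

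Let $\mathcal F_0$ be the field generated over $\mathcal E$ by the monomials $u^\alpha=\exp(\sum_i\alpha_ig_i)$, $\alpha\in\mathbb Q^n$. Let $\Lambda=\sum_i\mathcal Eq_i$. The $q_i$ are linearly independent over $\mathcal E$.

On $\mathcal F_0$, the chain rule gives $D=D_2+D_1+D_0+D_{-1}$, where
$$D_2=\sum_{i,k}q_i\Theta_{ik}\,u_k\partial_{u_k},\qquad D_1=\sum_iq_i\langle\nabla_\theta g_i,\nabla_\theta\rangle,$$
$$D_0=\sum_{i,k}q_i\langle\nabla_ag_i,\nabla_ag_k\rangle\,u_k\partial_{u_k},\qquad D_{-1}=\sum_iq_i\langle\nabla_ag_i,\nabla_a\rangle.$$
Here the operators $\nabla_\theta$ and $\nabla_a$ act with $u$ held fixed. Each $D_j$ shifts the degree of homogeneity in $a$ by $j$ and maps $\mathcal E$ into $\Lambda$. The leading part $D_2$ annihilates $\mathcal E$. It describes lazy training, in which the outputs move and the weights do not.

**Lemma 1.** *Let $0\ne J\in\mathcal F_0$.*

*(a) If $D_2J\in\Lambda$, then $J\in\mathcal E$.*

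*(b) If $D_2J/J\in\Lambda$, then $J\in\mathcal Eu^\alpha$ for some $\alpha\in\mathbb Q^n$.*

*Proof.* For each nonempty $A\subseteq\{1,\dots,n\}$, fix $\omega\in\mathbb R^n$ whose entries are independent over $\mathbb Q$ and positive exactly on $A$. Give $u^\alpha$ the weight $\langle\omega,\alpha\rangle$. Every nonzero $J$ has a leading term $cu^\alpha$ with $c\in\mathcal E$, namely the quotient of the heaviest terms of its numerator and denominator. Denote this exponent by $\alpha^A$.

The function $q_i-\mathbf 1_{i\in A}$ has negative weight. Applying $D_2$ to the numerator and denominator of $J$ gives
$$\frac{D_2J}{J}=\sum_{i\in A}(\Theta\alpha^A)_i+\text{terms of negative weight}.\tag{3}$$

(a) Suppose that $D_2J=\sum_kc_kq_k$ and $J\notin\mathcal E$. Take $A=\{i\}$, choosing $i$ with $c_i\ne0$ if there is one. Then $\sum_kc_kq_k$ is zero or has leading exponent $0$. After subtracting an element of $\mathcal E$ from $J$, we have $\alpha^A\ne0$. Assumption 1 gives $(\Theta\alpha^A)_i\ne0$. By (3), $D_2J$ is nonzero with leading exponent $\alpha^A\ne0$, a contradiction.

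(b) Let $D_2J/J=\sum_kc_kq_k$, and write $\alpha^i=\alpha^{\{i\}}$. By (3), $\sum_{i\in A}c_i=\sum_{i\in A}(\Theta\alpha^A)_i$ for every $A$. Comparing $A=\{i,k\}$ with $\{i\}$ and $\{k\}$ yields
$$\sum_l\Theta_{il}(\alpha^i_l-\alpha^A_l)+\sum_l\Theta_{kl}(\alpha^k_l-\alpha^A_l)=0.$$
Only $\Theta_{ik}$ occurs in both sums. Assumption 1 therefore gives
$$\alpha^i_l=\alpha^A_l\ \ (l\ne k),\qquad\alpha^k_l=\alpha^A_l\ \ (l\ne i),\qquad(\alpha^i_k-\alpha^A_k)+(\alpha^k_i-\alpha^A_i)=0.$$
Put $B_{il}=\alpha^i_l-\alpha^l_l$. For distinct $i,k,l$ we obtain $B_{ik}=-B_{ki}$ and $B_{il}=B_{kl}$. Since $n\ge3$, a third index $l$ is always available, and
$$B_{ik}=B_{lk}=-B_{kl}=-B_{il}=B_{li}=B_{ki}=-B_{ik}.$$
So $B=0$, and all $\alpha^i$ equal one vector $\alpha$. Then $c_i=(\Theta\alpha)_i$ for all $i$, which means $D_2(Ju^{-\alpha})=0$. Part (a) finishes the proof. $\square$

**Lemma 2.** *If $0\ne R\in\mathcal F_0$ and $DR/R\in\Lambda$, then $R\in\mathcal Eu^\alpha$ for some $\alpha\in\mathbb Q^n$.*

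*Proof.* Write $DR=\kappa R$. Replace $a$ by $\tau a$, keeping $u$ fixed, and expand at $\tau=\infty$. Then $R$ becomes $\sum_{k\le k_0}\tau^kR_k$ with $R_k\in\mathcal F_0$ and $R_{k_0}\ne0$, and $D$ becomes $\sum_j\tau^jD_j$. Hence $\kappa$ becomes $\sum_{j\le2}\tau^j\kappa_j$, and each $\kappa_j$ lies in $\Lambda$.

The top coefficient gives $D_2R_{k_0}=\kappa_2R_{k_0}$, so $R_{k_0}\in\mathcal Eu^\alpha$ by Lemma 1(b). Since $Du^\alpha/u^\alpha\in\Lambda$, we may divide $R$ by $u^\alpha$. Now $R_{k_0}\in\mathcal E$ and $\kappa_2=0$.

Suppose that $R_{k'}\in\mathcal E$ for all $k'>k$. With $D_j=0$ for $j<-1$, the coefficient of $\tau^{k+2}$ gives
$$D_2R_k=\sum_{j\le1}(\kappa_j-D_j)R_{k+2-j}\in\Lambda,$$
where the sum is finite. Lemma 1(a) gives $R_k\in\mathcal E$. By induction no coefficient depends on $u$, so neither does $R$. $\square$

*Proof of Theorem 1.* Let $I\ne0$ and $DI=0$. The finitely many exponents in $I$ lie in $\sum_i\mathbb Qg_i+\sum_j\mathbb Z\delta_j$, for functions $\delta_j=\langle a,\psi_j\rangle$ that are independent over $\mathbb Q$ modulo the $g_i$. The $e^{\delta_j}$ are algebraically independent over $\mathcal F_0$. Write $I=P/Q$ with coprime polynomials $P,Q$ in these exponentials.

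For $R\in\mathcal F_0$ and $\delta\in\sum_j\mathbb Z\delta_j$, we have $D(Re^\delta)=(DR+RD\delta)e^\delta$ with $D\delta\in\Lambda$. Thus $D$ acts monomial by monomial and does not raise degrees. From $QDP=PDQ$ and coprimality we get $DP=\kappa P$ and $DQ=\kappa Q$ for one $\kappa\in\mathcal F_0$. Every monomial of $P$ and $Q$ satisfies the same equation.

Divide $P$ and $Q$ by one monomial of $Q$. Each resulting term $Re^\delta$ is annihilated by $D$, so $DR/R=-D\delta\in\Lambda$. By Lemma 2 this term has the form $H=ce^{\langle a,\psi\rangle}$ with $c\in\mathcal E$. Then $V_iH/H\in\mathcal E$ and $\sum_iq_iV_iH/H=0$. Independence of the $q_i$ gives $V_iH=0$ for all $i$. This holds for every term, so $V_iI=0$. $\square$

### A.2 Proof of Theorem 2

By Theorem 1 and Assumption 2,
$$I\in\mathcal F,\quad DI=0\quad\Longrightarrow\quad I\in\mathbb R.\tag{4}$$
Let $\mathcal B$ be the ring of elements of $\mathcal F$ that are analytic on all of $\mathbb R^p$. Let $\mathfrak p\subset\mathcal B$ be the ideal of functions vanishing on the path. It does not depend on $T$, by analyticity, and $D\mathfrak p\subseteq\mathfrak p$. Call an $\mathbb R$-subalgebra $\mathcal C\subseteq\mathcal B$ *good* if $D\mathcal C\subseteq\mathcal C$ and $\mathcal C\cap\mathfrak p=0$.

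**Step 1: a good algebra containing the coordinates.** Let $\mathcal C_0$ be generated by the coordinates and all their iterated $D$-derivatives. It has a countable basis $e_1,e_2,\dots$ over $\mathbb R$. In a differential field, elements that are linearly independent over the constants have a nonzero Wronskian [15]. By (4), each $\det(D^{k-1}e_j)_{j,k\le N}$ is a nonzero analytic function.

For almost every $w_0$, none of these determinants vanishes at $w_0$. Fix such a $w_0$. If $G=\sum_{j\le N}c_je_j\in\mathfrak p$, then $D^kG(w_0)=0$ for all $k$, so $c=0$. Hence $\mathcal C_0$ is good. No further initializations are excluded below.

**Step 2: extensions.** Let $\mathcal C$ be good and $\xi\in\mathcal B$. We claim that $\mathcal C[\xi]$ is good in each of these cases:

1. $\xi=1/h$ with $h\in\mathcal C$ positive.
2. $\xi=e^h$ with $h\in\mathcal C$.
3. $D\xi\in\mathcal C$.

Stability under $D$ is clear, and case 1 follows by clearing denominators. In cases 2 and 3, write $D\xi=\alpha\xi+\beta$, with $(\alpha,\beta)=(Dh,0)$ and $(0,D\xi)$ respectively. Suppose that $0\ne G\in\mathcal C[\xi]\cap\mathfrak p$.

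If $\xi$ is algebraic over the fractions of $\mathcal C$, then $G$ satisfies a polynomial equation over $\mathcal C$ with a nonzero constant term. That term is a multiple of $G$, so it lies in $\mathcal C\cap\mathfrak p$. This is a contradiction.

If $\xi$ is transcendental, choose $G=c\xi^N+\cdots$ of minimal degree $N\ge1$. The element $c\,DG-(Dc+N\alpha c)G$ lies in $\mathfrak p$ and has smaller degree, so it is zero. Thus
$$D(G/c)=N\alpha\,G/c.$$
In case 3, (4) makes $G/c$ constant, contradicting transcendence. In case 2, (4) makes $G/(c\xi^N)$ a nonzero constant. Since $\xi$ vanishes nowhere, $c\in\mathfrak p$, again a contradiction. This proves the claim.

**Step 3: conclusion.** We can adjoin $\log h$ by cases 1 and 3, and $\operatorname{erf}h$ by cases 2 and 3. So every element of $\mathcal R$ is reached from $\mathcal C_0$ by finitely many extensions, and $\mathcal R\cap\mathfrak p=0$.

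Finally, $\partial_jL_\nu\cdot\prod_x(1+e^{f(\cdot,x)})$ belongs to $\mathcal R$, where the product runs over the inputs in the support of $\nu$. The last assertion now follows from (2). $\square$

### A.3 Proof of Proposition 1

We write $\mathrm i$ for the imaginary unit and use two facts.

**(F1)** If $h^1(x)\ne h^1(x')$, then for generic later layers every unit in a layer $l\ge2$ has different preactivations at $x$ and $x'$. This follows by induction from the injectivity of $\sigma$. If $x\ne x'$, a generic first layer also separates them at every unit.

**(F2)** For distinct reals $\eta_k$, the functions $b\mapsto\sigma'(\eta_k+b)$ and the constant $1$ are linearly independent. Indeed, only the $k$-th function has a pole at $b=\mathrm i\pi-\eta_k$.

#### A.3.1 Assumption 1

The gradients at training inputs lie in $\mathcal V$, so restricting to $\mathcal V$ does not change $\Theta_{ik}$. Take $W^L=(1,0,\dots,0)$. Fix the lower layers and a vector $v$ so that the numbers $\eta_i=\langle v,s^{L-2}(x_i)\rangle$ are distinct. Give the first unit of layer $L-1$ the incoming weights $\tau v$, where $\tau>0$, and the bias $b$. Then
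$$\Theta_{ik}=\sigma'(\tau\eta_i+b)\,\sigma'(\tau\eta_k+b)\,G_{ik}(\tau),$$
where $G_{ik}$ is a polynomial that does not depend on $b$, and
$$G_{ik}(0)=1+\langle s^{L-2}(x_i),s^{L-2}(x_k)\rangle\ne0.\tag{5}$$
The last inequality holds by admissibility if $L=2$ and by positivity of $\sigma$ otherwise.

Suppose that $\sum_{i\le k}c_{ik}\Theta_{ik}=0$, and put $c_{ki}=c_{ik}$. The double pole at $b=\mathrm i\pi-\tau\eta_i$ gives $c_{ii}=0$. The residue there then gives
$$\sum_{k\ne i}\frac{c_{ik}G_{ik}(\tau)}{1-e^{\tau(\eta_i-\eta_k)}}=0.$$
If $c\ne0$, choose $i$ with the largest $\eta_i$ among the nonzero rows of $c$. As $\tau\to\infty$, the nonzero terms of this sum decay at distinct exponential rates, so they cannot cancel. Hence $c=0$.

#### A.3.2 Assumption 2

**Lemma 3.** *Let $h=\sum_jv_j\sigma(h^{l-1}_j)+b$ be the preactivation of a unit in a layer $l\ge2$. Put $Y_i=\nabla h(\cdot,x_i)$, $Z_0=Y_1$ and $Z_{N+1}=[Y_2,Z_N]$. On a dense subset of $\mathbb R^p$, every $\partial_{v_j}$ lies in the span of $Z_0,Z_1,\dots$.*

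*Proof.* Writing $h_{ji}=h^{l-1}_j(\cdot,x_i)$, we have
$$Y_i=\partial_b+\sum_j\sigma(h_{ji})\,\partial_{v_j}+\sum_jv_j\sigma'(h_{ji})\nabla h_{ji}.\tag{6}$$
The $h_{ji}$ extend holomorphically to a neighborhood of $\mathbb R^p$. The biases $b^{l-1}$ enter additively, so we may take this neighborhood to be invariant under their complex shifts. Within it, let $\Omega$ be the component containing $\mathbb R^p$ of the set where $|\operatorname{Im}h_{ji}|<\pi$ for all $j$ and $i=1,2$. Both $Y_1$ and $Y_2$ are holomorphic on $\Omega$.

*A singular point of $Y_1$.* Choose a real point at which, for all $j$,
$$h_{j1}=0,\qquad h_{j2}\ne0,\qquad\langle\nabla h_{j1},\nabla h_{j2}\rangle\ne0.$$
This is possible because $h_{j1}-h_{j2}$ and the inner product are nonzero analytic functions that do not depend on $b^{l-1}$. For the inner product, set $W^{l-1}=0$ and argue as in (5).

Add $\mathrm i\pi$ to each bias in layer $l-1$ to obtain a point $w^*$ in the closure of $\Omega$. There $1+e^{h_{j1}}=0$ and $1+e^{h_{j2}}\ne0$, so $Y_2$ extends holomorphically near $w^*$. The number $Y_2h_{j1}(w^*)$ is linear in $v$, and the coefficient of $v_j$ is $\sigma'(h_{j2})\langle\nabla h_{j2},\nabla h_{j1}\rangle\ne0$. Choose the real vector $v$ so that all these numbers are nonzero.

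Let $\Phi_t$ be the complex flow of $Y_2$. There is a disc around $t=0$ in which, for every $w$ near $w^*$, the function $1+e^{h_{j1}(\Phi_t(w))}$ has exactly one zero $t_j(w)$. This zero is simple and depends holomorphically on $w$. For $j\ne j'$, a small shift of $b^{l-1}_{j'}$ at $w^*$ keeps $t_j=0$ and makes $t_{j'}\ne0$. Hence the $t_j(w)$ are distinct on a nonempty open set $\Omega'\subseteq\Omega$. They are also nonzero there, by the definition of $\Omega$.

*Monodromy.* Take $w\in\Omega'$ and a covector $\lambda$ that annihilates every $Z_N(w)$. Put $\lambda(t)=\lambda\circ(d\Phi_t(w))^{-1}$, which is holomorphic on the disc. Near $t=0$,
$$\lambda(t)\big(Y_1(\Phi_t(w))\big)=\sum_N\frac{t^N}{N!}\,\lambda(Z_N(w))=0.$$
Continue this identity along a loop that winds once around $t_j(w)$ and around no other $t_{j'}(w)$. In (6), only $\sigma(h_{j1})=\log(1+e^{h_{j1}})$ changes, and it changes by $2\pi\mathrm i$. Therefore $\lambda(\partial_{v_j})=0$. This shows that $\partial_{v_j}$ is in the span of the $Z_N$ throughout $\Omega'$.

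*Return to real points.* Let $\rho$ be the maximal rank of the $Z_N$ on $\Omega$. Every minor of order $\rho+1$ formed from $\partial_{v_j}$ and the $Z_N$ vanishes on $\Omega'$, hence on $\Omega$. Some minor of order $\rho$ of the $Z_N$ is nonzero on a dense subset of $\mathbb R^p$. The conclusion holds on that subset. $\square$

Now let $I\in\mathcal F$ be annihilated by every $V_i$. Regard $I$ as a function on $\mathbb R^p$ through the projection onto $\mathcal V$, and work on the open set where it is analytic.

We show by downward induction on $l$ that $I$ is annihilated by the gradient of every layer-$l$ preactivation at every training input. For $l=L$ this is the hypothesis. Assume it for some $l\ge2$, and take a unit of layer $l$. Brackets of fields annihilating $I$ also annihilate $I$, so Lemma 3 and continuity give $\partial_{v_j}I=0$. Then $I$ is annihilated by
$$[\partial_{v_j},Y_i]=\sigma'(h_{ji})\nabla h_{ji}$$
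for all $i$ and $j$, which is the claim for $l-1$. By (6), also $\partial_bI=0$.

Thus $I$ does not depend on layers $2,\dots,L$. The claim for $l=1$ says that it is constant along each $\tilde x_i$ in each first-layer row. So $I$ is constant on $\mathcal V$. $\square$

### A.4 Proof of Theorem 3

**The null space.** Write $w=w^\parallel+w^\perp$ with $w^\parallel\in\mathcal V$ and $w^\perp\perp\mathcal V$. Along (1), $w^\perp$ is constant and $w^\parallel$ follows the flow of the restricted model. For each of the $p$ coordinates, the function $w^\parallel\mapsto\partial_jL_\nu(w^\parallel+w_0^\perp)$ belongs to $\mathcal R$ after its positive denominators are cleared. By Proposition 1 and Theorem 2, for almost every $w_0$ it vanishes on the path only if it vanishes on $\mathcal V$. This proves the first assertion.

Define
$$\mathcal N=\{v\in\mathbb R^d:\ W^1_0v=0\text{ and }\langle v,x_i\rangle=0\text{ for all }i\},$$
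where $W^1_0$ is the initial first-layer matrix. For almost every $w_0$, $\dim\mathcal N=\max(d-r-d_1,0)$.

**Lemma 4.** *If $\nabla L_\nu=0$ on $\mathcal O$, then $\nu\big((x+\mathcal N)\times\{0,1\}\big)=0$ for every $x$.*

*Proof.* For $w\in\mathcal O$, the matrix $W^1$ annihilates $\mathcal N$, so $f(w,\cdot)$ is constant on the cosets of $\mathcal N$. If $x-x'\notin\mathcal N$, then $W^1(x-x')\ne0$ for generic $w\in\mathcal O$. By (F1), some $w\in\mathcal O$ gives distinct outputs to the cosets that meet the support of $\nu$. Shift the output bias by $b$. The derivative of $L_\nu$ in that bias is
$$\sum_{x,y}\nu(x,y)\big(\sigma'(f(w,x)+b)-y\big)=0\qquad\text{for all }b.$$
Now apply (F2). $\square$

**Sufficiency.** In both cases $r+d_1\ge d$, since $\tilde r\le r+1$. So $\mathcal N=0$. If $\nu$ is null, Lemma 4 gives $\nu(x,1)=-\nu(x,0)=:c(x)$. Thus $L_\nu=-\sum_xc(x)f(\cdot,x)$. Differentiating in the first output weight gives
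$$\sum_xc(x)\,\sigma\big(h^{L-1}_1(w,x)\big)=0\qquad(w\in\mathcal O).\tag{7}$$

If $L\ge3$, the bias $b^{L-1}_1$ is free on $\mathcal O$, and by (F1) we can make the preactivations in (7) distinct. Differentiating in this bias and applying (F2) gives $c=0$.

If $L=2$, the first row of $(W^1,b^1)$ ranges over an affine space $H$ parallel to $U$. Since $\tilde r\ge d$, the linear span of $H$ is $\mathbb R^{d+1}$ for almost every $w_0$. Hence the affine functions $h_x=\langle\cdot,\tilde x\rangle$ on $H$ are pairwise linearly independent. In particular, at most one of them is constant.

Differentiate (7) in a generic direction of $U$, and continue the identity to the complexification of $H$. If $h_x$ is not constant and $c(x)\ne0$, its term has a pole along the hyperplane $\{h_x=\mathrm i\pi\}$. Another term can have a pole along this hyperplane only if $h_{x'}=\alpha h_x+\beta$ with $\alpha,\beta$ real and $\alpha\mathrm i\pi+\beta$ imaginary. That forces $\beta=0$, which is excluded. So $c(x)=0$ whenever $h_x$ is not constant. At most one term remains in (7), and its coefficient vanishes because $\sigma>0$.

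**Necessity for $L\ge3$.** If $r+d_1<d$, take $0\ne v\in\mathcal N$. For $w\in\mathcal O$, all preactivations are constant along $v$, so $\nabla\ell(w,(x+sv,y))$ is affine in $s$. Therefore the second difference
$$\Delta_v=\delta_v-2\delta_0+\delta_{-v},$$
placed on one label, is null.

**Necessity for $L=2$.** Let $\tilde r\le d-1$. It suffices to find a finitely supported $c\ne0$ with $\sum_xc(x)\nabla f(w,x)=0$ on $\mathcal O$, and to put $\nu(x,1)=-\nu(x,0)=c(x)$.

Suppose first that $r\le d-2$. For each hidden unit $j$, choose $v_j\ne0$ orthogonal to all $x_i$ and to row $j$ of $W^1_0$. On $\mathcal O$, the gradient of $f$ in the parameters of unit $j$ is affine along $v_j$, and the gradient in the output bias is constant. So the convolution $c=\Delta_{v_1}*\cdots*\Delta_{v_{d_1}}$ works. It is nonzero because its Fourier transform is a product of nonzero analytic functions.

Otherwise $r=\tilde r=d-1$. The equations $\langle x,x_i\rangle=-1$ are then consistent and define a line. On this line $\tilde x\perp U$, so $h^1(w,x)=h^1(w_0,x)$ for all $w\in\mathcal O$. It is enough that $c$ annihilate the $p$ scalar functions
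$$1,\qquad\sigma(h^1_j(w_0,x)),\qquad\sigma'(h^1_j(w_0,x))\,\tilde x\qquad(j\le d_1).$$
Any $p+1$ points of the line support such a $c\ne0$. $\square$

### A.5 Proof of Theorem 4

**Step 1: choice of $w_0$.** For fixed $\theta$, let $\mathcal K_M$ be the field of functions of $x$ generated over $\mathbb R$ by $\varphi$ and its $\theta$-derivatives of order at most $M+1$. It has finite transcendence degree and does not depend on $a$.

For almost every $w$, the function $F=f(w,\cdot)$ is not constant. If $s_1,\dots,s_k$ are independent over $\mathbb Q$, then $e^{s_1F},\dots,e^{s_kF}$ are algebraically independent over $\mathbb R$. Hence $e^{sF}$ is algebraic over $\mathcal K_M$ for only countably many $s$.

The set of $w$ for which $e^F$ is algebraic over some $\mathcal K_M$ is measurable, since linear dependence of a finite list of monomials is a closed condition on $w$. Integrating along rays in $a$ shows that this set has measure zero. So almost every $w_0$ has the following properties.

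- The function $q=\sigma'(f(w_0,\cdot))$ is transcendental over every $\mathcal K_M$.
- We have $\nabla L_{\mathcal S}(w_0)\ne0$. Hence $\dot f=\frac d{dt}f(w_t,\cdot)|_{t=0}$ is not identically zero.
- After reordering, $\partial_1f(w_0,\cdot),\dots,\partial_{p_*}f(w_0,\cdot)$ are linearly independent.

**Step 2: independent features.** For $k\ge0$ and $i\le p_*$, put $F_{ki}(z)=\frac{d^k}{dt^k}\partial_i\ell(w_t,z)|_{t=0}$. We claim that these functions are linearly independent in $L^2(\mu)$.

Suppose that $\sum_{k\le M}\sum_ic_{ki}F_{ki}=0$ in $L^2(\mu)$. For one of the labels $y$, this holds on a set of inputs of positive Lebesgue measure, hence for all $x$. For that label, $F_{ki}$ is a polynomial in $q$ over $\mathcal K_M$, with leading term
$$(-1)^kk!\,\dot f^{\,k}\,\partial_if\cdot q^{k+1}.$$
By transcendence, $\dot f^M\sum_ic_{Mi}\partial_if=0$. Analyticity and Step 1 give $c_{Mi}=0$ for all $i$. Downward induction proves the claim.

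**Step 3: eigenvalues.** For $g\in L^2(\mu)$, put $\psi_g(t)=\int g(z)\nabla\ell(w_t,z)\,d\mu(z)$. The quadratic form of the operator is $\int_0^T\|\psi_g(t)\|^2dt$.

Near $w_0$, every $\partial_if(w,\cdot)$ is a combination of the first $p_*$ such functions, with bounded coefficients by Cramer's rule. So for small $T$, keeping only the first $p_*$ entries of $\psi_g$ changes the form by a bounded factor. Since $\mu$ has compact support, these entries are
$$\sum_{k\le M}\frac{t^k}{k!}\langle g,F_{ki}\rangle+O(t^{M+1}\|g\|).$$

Take $M=\lceil j/p_*\rceil-1$. The orthogonal complement of $\{F_{ki}:k<M\}$ has codimension $Mp_*<j$, and on it the form is $O(T^{2M+1})\|g\|^2$.

The span of $\{F_{ki}:k\le M\}$ has dimension $(M+1)p_*\ge j$. On it, the vector of coefficients $\langle g,F_{ki}\rangle$ has norm at least $c\|g\|$ for some $c>0$. Rescaling $[0,T]$ to $[0,1]$ shows that the polynomial part has squared $L^2[0,T]$ norm at least $c'T^{2M+1}\|g\|^2$. The remainder has squared norm $O(T^{2M+3})\|g\|^2$.

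The min-max principle now gives $\lambda_j(T)\asymp T^{2M+1}$. The form is nondecreasing in $T$, so the rank is infinite for every $T>0$. $\square$

## B Complete Proofs for Stochastic Gradient Flow

*Proof of Theorem 5.* For each integer $t$, the map $w_0\mapsto w_t$ is a composition of flow maps, hence a diffeomorphism onto its image. Preimages of sets of measure zero therefore have measure zero. So for almost every $w_0$, Theorem 3 applies to every $\mathsf K_{t,t+1}$. If $r_t+d_1\ge d$ for some $t$, that kernel is strictly positive definite, and so is the sum.

Otherwise, for each $t$ choose $v_t\ne0$ orthogonal to the inputs of $\mathcal S_t$ and to the rows of $W^1$ at time $t$. During $[t,t+1]$, the loss gradient is affine along $v_t$, as in A.4. The nonzero measure $\Delta_{v_0}*\cdots*\Delta_{v_{T-1}}$, placed on one label, is then null on every interval. $\square$

## C Complete Proofs for Use Cases

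### C.1 Proof of Corollary 1

Let $\mathcal P$ be the analytic manifold of ordered lists of $N$ distinct points of $\mathcal Z$, together with a unit vector of coefficients. It has dimension $N(d+1)-1<M$, and each element defines a measure $\nu\ne0$. By strict positivity and analyticity, $t\mapsto\nabla L_\nu(w_t)$ has finitely many zeros in $[0,T]$.

The set
$$Z=\{(\nu,t_1,\dots,t_M)\in\mathcal P\times(0,T)^M:\ \nabla L_\nu(w_{t_j})=0\text{ for all }j\}$$
is real analytic, so it is a countable union of analytic submanifolds. Its projection to $\mathcal P$ has finite fibers, so each submanifold has dimension at most $\dim\mathcal P<M$. The projection of $Z$ to $(0,T)^M$ therefore has measure zero. Outside that projection, $\sum_j\|\nabla L_\nu(w_{t_j})\|^2>0$ for every $\nu\in\mathcal P$. $\square$

### C.2 Proof of Corollary 2

Let $\nu'$ match $\mathcal S$, and put $\nu=\nu'-\nu_{\mathcal S}$. The $x_i$ lie in $\mathcal N^\perp$, so the cosets $x_i+\mathcal N$ are distinct. By Theorem 3 and Lemma 4, $\nu'$ gives mass $1/n$ to each of them.

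Let $c_i=\nu((x_i+\mathcal N)\times\{1\})$. On $\mathcal O$ we have $L_\nu=-\sum_ic_if(\cdot,x_i)$. This sum is constant on $\mathcal O$ and depends only on $w^\parallel$, so it is constant on $\mathbb R^p$. Differentiate it in the first output weight and in $b^{L-1}_1$. Then (F1) and (F2) give $c_i=0$. Thus all the mass of $\nu'$ on $x_i+\mathcal N$ carries the label $y_i$.

If $r+d_1\ge d$, then $\mathcal N=0$ and $\nu'=\nu_{\mathcal S}$. Otherwise take $0\ne v\in\mathcal N$, and split the mass of $z_1$ equally between $(x_1+v,y_1)$ and $(x_1-v,y_1)$. The gradient is affine along $v$, so this dataset matches $\mathcal S$. This proves part 2.

If $\nu'$ has at most $n$ points, it is uniform on points $(x_i+v_i,y_i)$ with $v_i\in\mathcal N$. The gradient of $L_\nu$ in the first row of $W^1$ gives
$$\sum_i\big(\sigma'(f(w,x_i))-y_i\big)\,\frac{\partial f(w,x_i)}{\partial b^1_1}\,v_i=0\qquad(w\in\mathcal O).$$
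For generic $w\in\mathcal O$, the outputs are distinct. The partial derivatives are also generically nonzero, since they are positive when all later weights are positive. Shifting the output bias and applying (F2) gives $v_i=0$ for all $i$. This proves part 1. $\square$
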